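# Approximating periodic timetables with large period times on networks of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The periodic event scheduling problem (PESP) with period time $T$ can be solved in $O(nT^k)$ time on networks with $n$ events and treewidth $k$. Lindner and Reisch showed that it is NP-hard already for $k=2$ when $T$ is encoded in binary. This holds even for reduced instances, in which every integral timetable is feasible. We show that near-optimal timetables can be found without the pseudo-polynomial dependence on $T$. For a reduced instance with $m$ activities, encoding length $N$ and treewidth $k$, we approximate the minimum weighted slack within a factor $1+\varepsilon$ in time $m^{O(k^8\lceil\log m/\varepsilon\rceil)}N^{O(k^2)}$. For fixed $k$, this is a quasi-polynomial approximation scheme, and we also obtain the ratio $O(\sqrt{\log m})$ in polynomial time. Both results extend to general instances, at an extra factor $\eta^{-O(k^2)}$ in time, if each constrained activity may miss its bounds by $\eta$ times its span. With this tolerance and fractional event times, feasibility becomes fixed-parameter tractable in $k$ and $1/\eta$. Under the Exponential Time Hypothesis, no approximation scheme runs in time $f(\varepsilon)N^{o(1/\varepsilon)}$ on reduced planar instances of treewidth at most 3. For fixed $k\ge 3$, our exponent is therefore optimal up to a logarithmic factor. Whether a polynomial-time scheme exists remains open.

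**Keywords** Periodic event scheduling problem · Treewidth · Approximation scheme · Difference constraints · Length-bounded flows

**Mathematics Subject Classification** 68W25 · 68Q27 · 90B35 · 90C35 · 90C39

## 1 Introduction

A periodic timetable fixes the arrival and departure times of a transport system modulo a period time $T$. The usual model is the *periodic event scheduling problem* (PESP) of Serafini and Ukovich (1989). Its input is a directed graph whose vertices are *events* and whose arcs are *activities* with lower and upper bounds on their duration. The time by which an activity exceeds its lower bound is its *slack*, and the goal is to minimize the weighted slack. An instance is *reduced* if the upper bounds impose no restriction (Pätzold & Schöbel, 2016). Reduced instances are NP-hard for every fixed $T\ge3$ (Nachtigall, 1993).

Lindner and Reisch (2022) asked whether small treewidth makes PESP tractable. They gave an $O(nT^k)$ algorithm for treewidth $k$ and proved two results that limit any improvement. First, both feasibility and reduced optimization are NP-hard for treewidth 2. Second, feasibility is W[1]-hard for the parameter treewidth, even if $T$ is written in unary. They concluded that pseudo-polynomial algorithms are most likely the best one can hope for.

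For a weakly NP-hard problem, one would next try to round the data. This fails for PESP, because moving an event by a single time unit can turn a slack of $0$ into a slack of $T-1$. The last digit of a lower bound can thus decide most of the objective value. Discretization methods for bounded treewidth (Bienstock & Muñoz, 2018) avoid such jumps by allowing small violations, and here that would count a missed transfer as caught. For deleting difference *equations* modulo $T$, Alev and Lau (2017) obtain a constant ratio independent of $T$ on minor-free graphs. Their argument uses that the value of one vertex determines all values in its component, which is false for inequalities. To our knowledge, no approximation scheme for the weighted slack was known on networks of bounded treewidth with $T$ in binary.

We give such a scheme. For reduced instances, it achieves the ratio $1+\varepsilon$ in time $m^{O(k^8\lceil\log m/\varepsilon\rceil)}N^{O(k^2)}$ and violates no bound. The period time enters only through the encoding length $N$.

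The proof rests on a max-flow min-cut alternative. Consider an optimal timetable and two events of a separator. If the nearly tight paths between them have a cheap cut, we give up the activities of the cut. This creates room to round the time difference of the two events. Otherwise, the nearly tight paths carry a substantial flow. We prove that the time difference is then close to a short sum of numbers that can be computed without knowing the timetable.

After the preliminaries in Sect. 2, we describe in Sect. 3 a dynamic program that stores bounds on time differences in place of event times. As a first application, feasibility is fixed-parameter tractable in $k$ and $1/\eta$ if event times may be fractional and each bound may be missed by $\eta$ times the span of its activity. Section 4 contains the structural result on flows. In Sect. 5, we derive the approximation scheme and, for fixed $k$, a polynomial-time $O(\sqrt{\log m})$-approximation. For instances that are not reduced, both need the tolerance $\eta$, which the NP-hardness of feasibility does not allow us to remove in general. In Sect. 6, we transfer the results to systems of difference constraints. We also show that, under the Exponential Time Hypothesis (ETH), the exponent of any scheme must grow linearly in $1/\varepsilon$. Section 7 states what remains open.

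Several ingredients are borrowed. Rounding table entries along a decomposition of logarithmic depth follows Lampis (2014). Paying an $\varepsilon/\log n$ fraction per level to simplify an optimal solution is a familiar device, used for example by Cohen-Addad et al. (2021). Our test for flows adapts the linear programming view of length-bounded flows (Baier et al., 2010) and the rounding of Hassin (1992).

## 2 The periodic event scheduling problem

### 2.1 Exact and relaxed timetables

An instance $I=(G,T,\ell,u,w)$ consists of

- a directed graph $G=(V,A)$ with $n$ events and $m$ activities,
- an integral period time $T\ge2$,
- integral bounds with $0\le \ell_a<T$ and $u_a\ge\ell_a$,
- weights $w_a\ge0$, which we scale to integers.

We write $N$ for the binary encoding length of $I$. Loops have constant slack, so we assume that there are no loops, that there are no isolated events, and that $m\ge2$. Logarithms are binary, and treewidth bounds $k$ are at least 1. For $x\in\mathbb R$, let $[x]_T\in[0,T)$ be its residue and $\|x\|_T$ its distance to $T\mathbb Z$.

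**Definition 2.1** A *timetable* is a vector $\pi\in[0,T)^V$. The *slack* of $a=ij$ is $y_a=[\pi_j-\pi_i-\ell_a]_T$. The timetable is *feasible* if $y\le u-\ell$. The minimum of $\sum_a w_ay_a$ over the feasible timetables is denoted by $\mathrm{OPT}$, with $\mathrm{OPT}=\infty$ if there are none.

By total unimodularity, a feasible instance has an integral optimal timetable. Throughout, $\pi^*$ is such a timetable and $y^*$ is its slack. For each $a=ij$, there is an *offset* $p_a\in\{0,1,2\}$ with

$$\pi^*_j-\pi^*_i=\ell_a-p_aT+y^*_a. \tag{1}$$

The *span* of $a$ is $s_a=\min(u_a-\ell_a,\,T-1)$. The activity is *free* if $s_a=T-1$, and *constrained* otherwise. An instance is reduced if all its activities are free.

**Definition 2.2** Let $0<\eta\le1$. An *$\eta$-feasible timetable* is a timetable $\pi$ together with numbers $y_a\equiv\pi_j-\pi_i-\ell_a \pmod T$, $a=ij\in A$, such that

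- $0\le y_a<T$ if $a$ is free,
- $-\eta s_a\le y_a\le(1+\eta)s_a$ if $a$ is constrained.

Its *weighted slack* is $\sum_aw_a|y_a|$.

Activities of span 0 and lower bounds of free activities get no tolerance. If $\eta s_a<1$ for all constrained $a$, then every integral $\eta$-feasible timetable is feasible. This applies in particular to reduced instances. We may assume that the accuracy parameters $\eta$ and $\varepsilon$ are powers of two.

Each activity $a=ij$ has a *forward arc* $i\to j$ and a *backward arc* $j\to i$. Walks and paths consist of such arcs, and paths are simple. For a walk $P$, let $\ell(P)$ and $y^*(P)$ be the sums along $P$, with negative signs on backward arcs. Every walk $P$ from $i$ to $j$ satisfies

$$\pi^*_j-\pi^*_i\equiv\ell(P)+y^*(P)\pmod T. \tag{2}$$

### 2.2 Balanced branch decompositions

Let $\mathcal B$ be a rooted tree in which every inner node has two children and whose leaves are the activities. For a node $t$, let $A_t$ be the set of activities below $t$ and $V_t$ the set of their endpoints. If $t$ is an inner node, let $S_t$ be the set of events incident to both $A_t$ and $A\setminus A_t$. For a leaf, let $S_t=V_t$. We write $H$ for the number of levels of $\mathcal B$ and $h_t\in\{0,\dots,H-1\}$ for the height of $t$.

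**Lemma 2.3** *If $G$ has treewidth at most $k$, then a tree $\mathcal B$ with $H=O(\log m)$ and $|S_t|\le\kappa:=6k+6$ for all $t$ can be computed in time $2^{O(k)}N^{O(1)}$.*

*Proof* A tree decomposition of width $k'\le2k+1$ can be found within this time (Korhonen, 2021). It can be turned in polynomial time into a rooted binary one of depth $O(\log n)$ and width at most $3k'+2$ (Bodlaender & Hagerup, 1998). Assign each activity to a bag that contains its endpoints. Attach the activities of each bag as the leaves of a balanced binary tree, using one extra node to keep the tree binary. Then remove subtrees without activities and suppress nodes with one child.

Each resulting $A_t$ consists of some activities of one bag and of all activities below some children of that bag. Hence $S_t$ is contained in that bag. □

We fix such a tree. For an inner node $t$ with children $t_1,t_2$, put $W_t=S_{t_1}\cup S_{t_2}$. The definitions give $S_t\subseteq W_t$, $V_{t_1}\cap V_{t_2}\subseteq W_t$, and $W_t\cap V_{t'}=S_{t'}$ for both children $t'$. This yields the following.

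**Lemma 2.4** *Let $t$ be an inner node, and let $P$ be a path on $A_t$ with both ends in $S_t$. Cutting $P$ at all its events in $W_t$ gives fewer than $2\kappa$ paths. Each of them uses activities of only one child $t'$ and has both ends in $S_{t'}$. A simple cycle on $A_t$ that uses activities of both children splits into such paths as well.*

## 3 A dynamic program on lists of bounds

### 3.1 Menus and selections

Suppose that each activity $a=ij$ has a finite *menu* of options. An option is a nonempty interval $[\alpha,\beta]$ for $\pi_j-\pi_i$, together with a price. These are constraints over $\mathbb R$, without a modulus. The interval may be all of $\mathbb R$, in which case we say that $a$ is *dropped*.

A *selection* picks one option for each activity, and its price is the sum of their prices. In its *constraint graph*, the forward arc of $a$ has length $-\alpha$ and the backward arc has length $\beta$. Dropped activities have no arcs. An arc $i\to j$ of length $\lambda$ thus expresses $\pi_i-\pi_j\le\lambda$.

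A selection is *consistent* if some $\pi\in\mathbb R^V$ obeys it, that is, if its constraint graph has no negative cycle. In this case, a shortest path computation finds such a $\pi$, and $\pi$ is integral if all lengths are.

### 3.2 The algorithm

Suppose that we are given a finite list $\mathcal L_t(i,j)\subseteq\mathbb Q\cup\{\infty\}$ for each node $t$ and each ordered pair of distinct events $i,j\in S_t$. A *state* $R$ of $t$ picks an entry $R(i,j)$ from each of these lists. The root has a single, empty state.

**Algorithm 3.1** Compute values $F_t(R)$ from the leaves to the root.

1. If $t$ is the leaf of $a=ij$, let $F_t(R)$ be the least price of an option $[\alpha,\beta]$ with $R(i,j)\le-\alpha$ and $R(j,i)\le\beta$.
2. If $t$ has children $t_1,t_2$, read the finite entries of two states $R_1,R_2$ of the children as arc lengths of a digraph on $W_t$. Let $F_t(R)$ be the minimum of $F_{t_1}(R_1)+F_{t_2}(R_2)$ over all pairs for which this digraph has no negative cycle and has distance at least $R(i,j)$ from $i$ to $j$, for all distinct $i,j\in S_t$.
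3. If the value at the root is finite, return the selection found by backtracking.

If all menus and lists have size at most $\Lambda$, this takes time $\Lambda^{O(\kappa^2)}$, up to a factor polynomial in the encoding length of the data.

**Lemma 3.2** *Every selection returned by Algorithm 3.1 is consistent.*

*Proof* Let $R$ be the state used at $t$. We claim that the constraint graph on $A_t$ has no negative cycle, and that its paths from $i$ to $j$ have length at least $R(i,j)$. For leaves, this is Step 1. For an inner node, split a path, or a cycle that uses both children, according to Lemma 2.4. By induction, each part is at least as long as the corresponding entry of $R_1$ or $R_2$. The conditions of Step 2 now give the claim. □

Consider a selection that $\pi^*$ obeys. The *reduced length* of an arc $i\to j$ of length $\lambda$ is $\lambda-(\pi^*_i-\pi^*_j)\ge0$. Let $d_t(i,j)$ be the distance from $i$ to $j$ in the constraint graph on $A_t$ with respect to reduced lengths. It measures the room available for rounding. Define the *target*

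$$J_t(i,j)=\pi^*_i-\pi^*_j+d_t(i,j)\cdot\Big[1-\frac{h_t+1}{H},\ 1-\frac{h_t}{H}\Big],$$

with $J_t(i,j)=\{\infty\}$ if $d_t(i,j)=\infty$.

**Lemma 3.3** *Let $\omega$ be a selection that $\pi^*$ obeys. If every list $\mathcal L_t(i,j)$ meets its target $J_t(i,j)$, then Algorithm 3.1 returns a selection whose price is at most that of $\omega$.*

*Proof* Choose all entries in their targets. At a leaf, they are at most the arc lengths of $\omega$, so the option of $\omega$ is admissible in Step 1.Let $t$ be an inner node. Its children have height at most $h_t-1$. Hence every finite entry $R'(i',j')$ of a child $t'$ is at least $\pi^*_{i'}-\pi^*_{j'}+(1-h_t/H)\,d_{t'}(i',j')$. Summing along a walk in the digraph of Step 2 shows that closed walks have nonnegative length. It also shows that a walk from $i$ to $j$ can only exist if $d_t(i,j)<\infty$, and then has length at least

$$\pi^*_i-\pi^*_j+(1-h_t/H)\,d_t(i,j)\ge R(i,j).$$

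So the chosen states are admissible in Step 2. □

### 3.3 Feasibility with tolerance

If every relevant activity has a tolerance, then short lists are easy to find.

**Theorem 3.4** *For treewidth at most $k$ and $0<\eta\le1$, one can find an $\eta$-feasible timetable, possibly fractional, or correctly report infeasibility, in time $(2k/\eta)^{O(k^2)}N^{O(1)}$.*

*Proof* Drop all free activities. Give a constrained activity the options $\ell_a-pT+[-\eta s_a,(1+\eta)s_a]$ for $p\in\{0,1,2\}$. All prices are 0. A consistent selection yields an $\eta$-feasible timetable.

Suppose that $I$ is feasible, and select the offsets from (1). Both arcs of a constrained activity $a$ then have reduced length in $[\eta s_a,2s_a]$. For $t,i,j$, let $P$ be a path of constrained activities of $A_t$ from $i$ to $j$ with minimum total span $\sigma$. If there is none, use the list $\{\infty\}$. Otherwise $\eta\sigma\le d_t(i,j)\le2\sigma$.

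Call $0$ and the numbers in $(-2T,2T)$ congruent to $-\ell(P)$ the *centers*. There are at most five of them. By (2) and $|\pi^*_i-\pi^*_j|<T$, some center is within $\sigma$ of $\pi^*_i-\pi^*_j$. The target therefore lies within $3\sigma$ of that center, and it has length at least $\eta\sigma/H$. We list all numbers that are within $3\sigma$ of a center and differ from it by a multiple of $\eta\sigma/H$. These lists have size $O(H/\eta)$, and Lemma 3.3 applies. The time bound follows from $(\log m)^{O(k^2)}\le(2k)^{O(k^2)}\,m$. □

This argument says nothing about optimization, where free activities matter and have no tolerance. For them, $d_t(i,j)$ may be 0 while $\pi^*_i-\pi^*_j$ ranges over exponentially many subset sums.

## 4 Flows determine time differences

In this section, $I$ is feasible, $E\ge\mathrm{OPT}$ is a possibly fractional power of two, $0<\gamma\le1/2$, and $K\ge1$ is an integer. The algorithms know $E$, $\gamma$ and $K$, but not $\pi^*$.

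### 4.1 Budgets and tight networks

Let $c_t=\sum_{a\in A_t}w_ay^*_a$. We define *budgets* $b_t\ge c_t$ from the top down. The root has budget $E$. If the parent of $t$ has budget $b$, then $b_t$ is the least of $b/4$, $b/2$, $b$ that is at least $c_t$. A budget can thus be described by constantly many bits once the parent's budget is known.

**Lemma 4.1** *The budgets of the descendants of $t$ on any one level sum to at most $4b_t$.*

*Proof* A node $t'$ whose parent has budget $b$ satisfies $b_{t'}\le2c_{t'}+b/4$. If one level has sum $B\le4b_t$, the next one therefore has sum at most $2c_t+B/2\le4b_t$. □

Let $\rho_a$ be the largest integer with $\rho_a\le s_a$ and $w_a\rho_a\le E$, so that $y^*_a\le\rho_a$. Put $q_a=\lfloor\gamma\rho_a\rfloor$. We call the forward arcs of free activities *soft* and all other arcs *padded*. In Sect. 5, padded arcs will receive a tolerance $q_a$, while soft arcs will receive none. A *scale* is a number $\delta\in\{1,2,4,\dots\}$.

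**Definition 4.2** For a node $t$ and a scale $\delta$, the network $\mathcal N_t^\delta$ on $V_t$ consists of

- the soft arcs of all free $a\in A_t$, with capacity $Tw_a$,
- the padded arcs of all $a\in A_t$ with $q_a<\delta$, with infinite capacity.

The *tight network* $\overline{\mathcal N}{}_t^\delta$ arises by deleting the soft arcs with $y^*_a\ge\delta$.

Only the tight network depends on $\pi^*$. Both networks grow with $\delta$. If $q_a<\delta$, then $\gamma\rho_a<\delta$. Hence

$$y^*_a<\delta/\gamma\quad\text{on all padded arcs of }\mathcal N_t^\delta\text{ and on all arcs of }\overline{\mathcal N}{}_t^\delta. \tag{3}$$

We abbreviate $\Delta=n\delta/\gamma$.

### 4.2 Flows that exceed the budget

Fix a node $t$, distinct $i,j\in S_t$, a scale $\delta$ and a rational $b>0$. Let $\mathcal W(L,\lambda)$ be the set of walks $P$ from $i$ to $j$ in $\mathcal N_t^\delta$ that have at most $n$ arcs and satisfy $\ell(P)\in[L,L+\lambda]$ modulo $T$. A vector $x$ with entries in $[0,8]$ on the soft arcs is *affordable* if $\sum_aTw_ax_a\le8b$. We write $x(P)$ for its sum over the soft arcs of $P$, counted with multiplicity.

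**Lemma 4.3** *There is a polynomial-time test that, given a rational $L$, answers "sparse" or "dense" as follows.*

1. *If the answer is "dense", then no affordable $x$ has $x(P)\ge1$ for all $P\in\mathcal W(L,3T/8)$.*
2. *If the answer is "sparse", then some affordable $x$ has $x(P)\ge1/2$ for all $P\in\mathcal W(L,T/4)$.*

*Proof* Given $x$, round its entries up to multiples of $1/(2n)$, obtaining $\hat x$. For each arc, write the residue of its signed lower bound as $gT/(8n)+r$, where $g\in\{0,\dots,8n-1\}$ and $0\le r<T/(8n)$. Group the walks that start at $i$, have at most $n$ arcs and satisfy $\hat x(P)<1$ by four data: the last event, the number of arcs, the sum of the $g$, and $\hat x(P)$. There are polynomially many groups. By induction on the number of arcs, we compute in each group a walk that maximizes the sum of the $r$.

Suppose that $P\in\mathcal W(L,T/4)$ has $x(P)<1/2$. Then $\hat x(P)<1$. The walk $P'$ stored for the group of $P$ has $x(P')<1$ and $[\ell(P')-\ell(P)]_T<T/8$, so $P'\in\mathcal W(L,3T/8)$. By inspecting the stored walks, we therefore either find a violated inequality $x(P')\ge1$ with $P'\in\mathcal W(L,3T/8)$, or certify that $x(P)\ge1/2$ on $\mathcal W(L,T/4)$.

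Now consider the polytope of affordable $x$ with $x(P)\ge1$ on $\mathcal W(L,3T/8)$. Its inequalities have polynomial encoding length. The ellipsoid method decides in polynomial time whether such a polytope is empty, given a separation oracle (Grötschel et al., 1988). We run it, checking affordability directly and separating the other inequalities by the above routine. If the routine certifies a point, or the method finds a point of the polytope, we answer "sparse". Otherwise the polytope is empty, and we answer "dense". □

**Lemma 4.4** *From $(t,i,j,\delta,b)$, one can compute in polynomial time 16 numbers, called anchors, with the following property. If $c_t\le b$ and $\overline{\mathcal N}{}_t^\delta$ has a flow from $i$ to $j$ of value greater than $16b$, then some anchor $\theta$ satisfies $\|\theta-(\pi^*_j-\pi^*_i)\|_T\le8\Delta$.*

*Proof* For $\nu=0,\dots,15$, start with the interval $[\nu T/16,\ \nu T/16+T/4]$ and bisect it. If the midpoint is dense, it becomes the left end, and otherwise it becomes the right end. When the length is at most 1, output the left end.

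If $\Delta>T/16$, any number has the required property, so assume $\Delta\le T/16$. Choose $\theta^*\equiv\pi^*_j-\pi^*_i$ and $\nu$ such that $\nu T/16\in[\theta^*-T/8,\ \theta^*-T/16]$. The initial interval then contains $[\theta^*-\Delta,\theta^*+\Delta]$ and lies in $[\theta^*-T/8,\ \theta^*+T/4]$. Let $L$ be a point of it.

*If $L>\theta^*+\Delta$, the answer is "sparse".* The vector $x_a=8y^*_a/T$ is affordable because $c_t\le b$. Let $P$ be a walk from $i$ to $j$ with at most $n$ arcs and $x(P)<1$. Its soft arcs contribute a number in $[0,T/8)$ to $y^*(P)$. By (3), its padded arcs contribute at most $\Delta$ in absolute value. Hence (2) places $\ell(P)$ in $(\theta^*-T/8-\Delta,\ \theta^*+\Delta]$ modulo $T$. On the other hand, $[L,L+3T/8]\subseteq(\theta^*+\Delta,\ \theta^*+5T/8]$. These two intervals are disjoint modulo $T$. So $x(P)\ge1$ on $\mathcal W(L,3T/8)$, which excludes the answer "dense".

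*If $L\le\theta^*-\Delta$, the answer is "dense".* By (2) and (3), every path $P$ from $i$ to $j$ in the tight network has $\ell(P)\in[\theta^*-\Delta,\theta^*+\Delta]\subseteq[L,L+T/4]$ modulo $T$. Decompose the given flow into paths $P$ with values $f_P$. The answer "sparse" would provide an affordable $x$ with

$$8b<\tfrac12\sum_Pf_P\le\sum_Pf_P\,x(P)\le\sum_aTw_ax_a\le8b,$$

which is impossible.

During the bisection, the left end thus stays at most $\theta^*+\Delta$, and the right end stays at least $\theta^*-\Delta$. The output is within $\Delta+1\le8\Delta$ of $\theta^*$. □

### 4.3 Flows that are a fraction of the budget

Lemma 4.4 requires a flow larger than the budget, and a cut of that capacity is too expensive for an approximation scheme. We now show that a flow of value $b_t/K$ suffices if we admit sums of anchors.

**Definition 4.5** A *description* for $(t,i,j)$ consists of a scale $\delta\le T$ and an ordered rooted tree. Its vertices are labeled by tuples $(t',i',j',b')$, where $i',j'\in S_{t'}$ are distinct, subject to the following rules.

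- The root has a label $(t,i,j,E/2^\nu)$ with an integer $0\le\nu\le2H$.
- If a vertex has the label $(t',i',j',b')$, then the label of each of its children consists of a child $t''$ of $t'$, two events of $S_{t''}$, and one of $b'/4$, $b'/2$, $b'$.
- Each leaf with label $(t',i',j',b')$ chooses one of the 16 anchors of $(t',i',j',\delta,b')$. If $t'$ is a leaf of $\mathcal B$, it may instead choose the signed lower bound of the arc $i'\to j'$.

The *value* of the description is the sum of the chosen numbers, reduced to $[0,T)$. The set $\Theta^M_t(i,j)$ consists of $0$ and the values of all descriptions with at most $M$ vertices.

There are at most $4^M$ ordered trees with at most $M$ vertices. Apart from $\delta$ and $\nu$, there are at most $2\cdot\kappa^2\cdot3\cdot17$ choices per vertex. Hence $\Theta^M_t(i,j)$ has size at most

$$\kappa^{O(M)}N^{O(1)}, \tag{4}$$

and it can be computed within such a time bound.

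**Lemma 4.6** *Let $M=129\kappa^3KH$, and let $\delta\le T$ be a scale. If $\overline{\mathcal N}{}_t^\delta$ has a flow from $i$ to $j$ of value $b_t/K$, then some $\theta\in\Theta^M_t(i,j)$ satisfies*

$$\|\theta-(\pi^*_j-\pi^*_i)\|_T\le8n^2\delta/\gamma.$$

*Proof* Decompose the flow into paths $P$ with values $f_P$. We define the *segments* of $P$ recursively. The path itself is a segment at $t$. A segment at an inner node is cut by Lemma 2.4 into segments at the children of that node. A segment at a leaf of $\mathcal B$ is a single arc.

A segment at $t'$ from $i'$ to $j'$ has *type* $(t',i',j')$. Since $P$ is simple, it has at most one segment of each type. Let $f(t',i',j')$ be the total value of the paths that have a segment of this type. These segments form a flow from $i'$ to $j'$ of value $f(t',i',j')$ in $\overline{\mathcal N}{}_{t'}^\delta$.

Call a type and its segments *strong* if $f(t',i',j')>16b_{t'}$, and *weak* otherwise. Each node has at most $\kappa^2$ types. By Lemma 4.1,

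$$\sum_Pf_P\cdot\#\{\text{weak segments of }P\}=\sum_{\text{weak types}}f(t',i',j')\le16\kappa^2\sum_{t'}b_{t'}\le64\kappa^2Hb_t, \tag{5}$$

where $t'$ runs over $t$ and its descendants. As $\sum_Pf_P=b_t/K$, some path $P$ has at most $64\kappa^2KH$ weak segments.

Build a tree from this path. Start with $P$, and expand every weak segment at an inner node into its parts. Label each segment by its type and the budget of its node. Every expansion creates fewer than $2\kappa$ children, so the tree has at most $1+128\kappa^3KH\le M$ vertices.

The leaves of the tree are consecutive subpaths of $P$, so there are fewer than $n$ of them. For a strong leaf, Lemma 4.4 provides an anchor within $8\Delta$ of the time difference of its ends. A weak leaf is a single arc of the tight network. By (3), its signed lower bound is within $\Delta$ of the time difference of its ends. These time differences add up to $\pi^*_j-\pi^*_i$, so the resulting description has error at most $8n\Delta$. □

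## 5 Approximation algorithms

### 5.1 Menus and lists

Let $\gamma\le\eta/2$, and define $\rho_a$ and $q_a$ from $E$ and $\gamma$ as in Sect. 4.1. The menu of $a$ has one option for each $p\in\{0,1,2\}$ and each multiple $z$ of $\max(q_a,1)$ with $q_a\le z\le\rho_a+2q_a$. Its price is $w_az$, and its interval is

$$\ell_a-pT+[0,z]\ \text{ if $a$ is free},\qquad \ell_a-pT+[-q_a,z]\ \text{ if $a$ is constrained}.$$

A free activity may also be dropped at price $Tw_a$. Each menu has $O(1/\gamma)$ options.

**Lemma 5.1** *Every consistent selection yields an integral $\eta$-feasible timetable whose weighted slack is at most the price of the selection.*

*Proof* Take an integral $\pi$ that obeys the selection. For an activity that is not dropped, put $y_a=\pi_j-\pi_i+pT-\ell_a$. If $a$ is constrained, then $-\gamma s_a\le y_a\le(1+2\gamma)s_a$ and $|y_a|\le z$. If $a$ is free, then $0\le y_a\le z$, and reducing $y_a$ modulo $T$ does not increase it. A dropped activity has slack less than $T$. Finally, reduce $\pi$ modulo $T$. □

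Now let $I$ be feasible and $E\ge\mathrm{OPT}$. The *base selection* $\omega_0$ takes the offsets from (1) and the least admissible $z\ge y^*_a+q_a$. Then $\pi^*$ obeys $\omega_0$, and $z\le y^*_a+2q_a$. Since $w_aq_a\le\gamma E$, the price of $\omega_0$ is at most

$$\mathrm{OPT}+2\sum_aw_aq_a\le\mathrm{OPT}+2\gamma mE. \tag{6}$$

In $\omega_0$, a soft arc has reduced length $y^*_a$, and a padded arc has reduced length at least $q_a$. Thus every arc of $A_t$ outside $\overline{\mathcal N}{}_t^\delta$ has reduced length at least $\delta$. All reduced lengths are integers in $[0,2T]$.

Given $M$, we define the lists. The list $\mathcal L_t(i,j)$ contains $\infty$. Moreover, for each $\theta\in\Theta^M_t(i,j)$, each $p\in\{-1,0,1,2\}$ and each scale $g\le2nT$, it contains all multiples of $g/H$ within distance $34n^2g/\gamma$ of $pT-\theta$. By (4), it has size at most $\kappa^{O(M)}N^{O(1)}/\gamma$.

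**Lemma 5.2** *Let $\omega$ arise from $\omega_0$ by dropping free activities, and let $d=d_t(i,j)$ refer to $\omega$. The list $\mathcal L_t(i,j)$ meets its target if $d=\infty$, or if some $\theta\in\Theta^M_t(i,j)$ satisfies*

$$\|\theta-(\pi^*_j-\pi^*_i)\|_T\le16n^2\max(d,1)/\gamma. \tag{7}$$

*Proof* Let $d$ be finite, so that it is an integer in $[0,2nT]$. Let $g$ be the largest scale with $g\le\max(d,1)$. If $d\ge1$, the target has length $d/H\ge g/H$. If $d=0$, it is a single integer and $g=1$. In both cases, it contains a multiple of $g/H$, and this multiple is within $d$ of $\pi^*_i-\pi^*_j$.

The number congruent to $-\theta$ that is nearest to $\pi^*_i-\pi^*_j$ equals $pT-\theta$ for some $p\in\{-1,0,1,2\}$. By (7), its distance to the multiple is at most $17n^2\max(d,1)/\gamma\le34n^2g/\gamma$. □

### 5.2 The approximation scheme

It remains to make room for rounding at a small price.

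**Lemma 5.3** *Let $M=129\kappa^3KH$. For each $t$ and all distinct $i,j\in S_t$, there is a set of free activities of total capacity at most $b_t/K$ such that the following holds. If $\omega$ arises from $\omega_0$ by dropping all these sets, then every list meets its target.*

*Proof* For each $(t,i,j)$, let $\delta$ be the least scale such that $\delta>T$ or $\overline{\mathcal N}{}_t^\delta$ has a flow from $i$ to $j$ of value $b_t/K$. If $\delta=1$, take the empty set.

Otherwise, $\overline{\mathcal N}{}_t^{\delta/2}$ has an $i$–$j$ cut of capacity less than $b_t/K$. This cut consists of soft arcs, and we take their activities. Once they are dropped, every path on $A_t$ from $i$ to $j$ uses an arc outside $\overline{\mathcal N}{}_t^{\delta/2}$. So $d_t(i,j)\ge\delta/2$, and dropping further activities can only increase this distance.

In both cases, $\delta\le2\max(d_t(i,j),1)$. If $\delta\le T$, then (7) follows from Lemma 4.6. If $\delta>T$, it holds for $\theta=0$. Now apply Lemma 5.2. □

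Note that $\pi^*$, the budgets and the tight networks stay fixed throughout this proof. The losses on different levels therefore add up and do not compound. By Lemma 4.1, dropping the sets increases the price by at most

$$4\kappa^2HE/K. \tag{8}$$

**Theorem 5.4** *Let $I$ have treewidth at most $k$, and let $\varepsilon>0$ and $0<\eta\le1$. In time*

$$m^{O(k^8\lceil\log m/\varepsilon\rceil)}\,(N/\eta)^{O(k^2)},$$

*one can find an integral $\eta$-feasible timetable of weighted slack at most $(1+\varepsilon)\,\mathrm{OPT}$, or correctly report that $I$ is infeasible.*

*Proof* We may assume $\varepsilon\le\log m$. Put

$$\gamma=\min\Big(\frac\eta2,\frac{\varepsilon}{8m}\Big),\qquad K=\Big\lceil\frac{16\kappa^2H}{\varepsilon}\Big\rceil,\qquad M=129\kappa^3KH.$$

Run Algorithm 3.1 with the menus and lists of Sect. 5.1 for $E=1/32$ and for every scale $E\le2T\sum_aw_a$. Convert the cheapest selection found into a timetable by Lemmas 3.2 and 5.1. If no selection is found, report infeasibility.

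Let $I$ be feasible. If $\mathrm{OPT}\ge1$, one run has $\mathrm{OPT}\le E\le2\,\mathrm{OPT}$. By (6), (8) and Lemmas 5.3 and 3.3, it finds a selection of price at most

$$\mathrm{OPT}+\varepsilon E/4+\varepsilon E/4\le(1+\varepsilon)\,\mathrm{OPT}.$$

If $\mathrm{OPT}=0$, consider $E=1/32$. Then $w_aq_a=0$ for all $a$. Each dropped set has integral capacity less than 1, and hence capacity 0. So this run finds a selection of price 0.

Since $H=O(\log m)$, we have $\kappa^{O(M)}=m^{O(k^4K)}$. The running time is therefore $m^{O(k^6K)}(N/\gamma)^{O(k^2)}$. The stated bound follows from $K=O(k^2\lceil\log m/\varepsilon\rceil)$ and $(1/\varepsilon)^{k^2}\le m^{k^2/\varepsilon}$. □

**Corollary 5.5** *On reduced instances of treewidth at most $k$, the minimum weighted slack can be approximated within $1+\varepsilon$ in time $m^{O(k^8\lceil\log m/\varepsilon\rceil)}N^{O(k^2)}$. If there are constrained activities, all of span at most $s$, the same holds with $N$ replaced by $N(s+1)$. No bound is violated in either case.*

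*Proof* Take $\eta=1$ in the first case, and a power of two $\eta\in[1/(2s+2),\,1/(s+1)]$ in the second. □

The second case covers the common model with fixed driving times, dwell times of small span and free transfers. By Theorems 4.12 and 6.7 of Lindner and Reisch (2022), a line-based network has bounded treewidth whenever its line network has bounded carvingwidth.

### 5.3 Polynomial time

For fixed $k$ and $\varepsilon=\log m$, Theorem 5.4 runs in time polynomial in $N$ and $1/\eta$. The ratio improves if we buy large cuts on a few levels, because this keeps descriptions shallow.

**Theorem 5.6** *Let $I$ have treewidth at most $k$, and let $0<\eta\le1$. In time $m^{O(k^6)}(N/\eta)^{O(k^2)}$, one can find an integral $\eta$-feasible timetable of weighted slack $O(k^2\sqrt{\log m})\cdot\mathrm{OPT}$, or correctly report that $I$ is infeasible.*

*Proof* Run the same algorithm with $K=\lceil\sqrt H\rceil$, $\gamma=\min(\eta/2,1/m)$ and $M=129\kappa^3K^2$. As $M=O(k^3\log m)$, the time bound follows.

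For the analysis, call a node *sealed* if its depth is divisible by $K$. For each sealed $t$ and distinct $i,j\in S_t$, let $\delta_0$ be the least scale such that $\delta_0>T$ or $\overline{\mathcal N}{}_t^{\delta_0}$ has a flow from $i$ to $j$ of value greater than $16b_t$. If $\delta_0>1$, drop the activities of a minimum $i$–$j$ cut of $\overline{\mathcal N}{}_t^{\delta_0/2}$. By Lemma 4.1, this first stage costs at most $64\kappa^2\lceil H/K\rceil E$.

Suppose that $t$ is sealed, $\delta\le T$, and $\overline{\mathcal N}{}_t^\delta$ contains a path from $i$ to $j$ that avoids the dropped activities. Since tight networks grow with the scale, we must have $\delta\ge\delta_0$. Hence Lemma 4.4 applies to $(t,i,j,\delta,b_t)$.

Now carry out the proof of Lemma 5.3 with the activities of the first stage deleted from all tight networks. The flows passed to Lemma 4.6 then avoid these activities. By the previous paragraph, every segment at a sealed node has an anchor within $8\Delta$, so it need not be expanded. The expanded segments thus lie on at most $K$ levels. Restricting (5) to these levels replaces $H$ by $K$, and descriptions with $M$ vertices suffice.

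Every list therefore meets its target, for a selection of price at most

$$\mathrm{OPT}+2E+64\kappa^2\lceil H/K\rceil E+4\kappa^2HE/K.$$

For $\mathrm{OPT}\le E\le2\,\mathrm{OPT}$, this is $O(k^2\sqrt{\log m})\cdot\mathrm{OPT}$. If $\mathrm{OPT}=0$ and $E=1/32$, every cut has integral capacity at most $1/2$, and the price is 0. □

## 6 Difference constraints and hardness

### 6.1 Removing the period

**Definition 6.1** An instance of Min-Difference is a digraph whose arcs $a=ij$ carry constraints $z_j-z_i\ge c_a$, with $c_a\in\mathbb Z$, and weights $w_a\in\mathbb Z_{\ge0}$. The goal is to find $z\in\mathbb Z^V$ that minimizes the weight of the violated constraints. We denote the minimum by $\mathrm{OPT}_D$.

Equivalently, one deletes a lightest set of arcs to make the system feasible. Göke et al. (2019) study the exact parameterized complexity of this task.

**Lemma 6.2** *Let $\alpha\ge1$ and $0<\varepsilon\le1$. From a Min-Difference instance, one can construct in polynomial time a reduced PESP instance on the same graph with the following property. Every integral timetable of weighted slack at most $\alpha\,\mathrm{OPT}$ can be converted in polynomial time into a solution of weight at most $(\alpha+\varepsilon)\,\mathrm{OPT}_D$.*

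*Proof* Let $C=1+\max_a|c_a|$ and $W=1+\sum_aw_a$. Choose an integer $T>\alpha(n+2)CW/\varepsilon$, put $\ell_a=[c_a]_T$, and make all activities free.

The constraints kept by an optimal solution can be satisfied with all values in $[0,nC]$. Reducing these values modulo $T$ gives

$$\mathrm{OPT}\le T\cdot\mathrm{OPT}_D+(n+1)CW.$$

Conversely, let $\pi$ be an integral timetable with slack $y$. Put $z_i=[\pi_i-\sigma]_T$ for a uniformly random $\sigma\in\{0,\dots,T-1\}$. For $a=ij$, we have $z_j=[z_i+c_a+y_a]_T$. The constraint of $a$ therefore holds unless $z_i+c_a+y_a\ge T$. This happens with probability at most $(y_a+C)/T$, and the corresponding values of $\sigma$ form a cyclic interval.

Scanning the endpoints of these intervals, we find a $\sigma$ whose violated weight is at most

$$(\alpha\,\mathrm{OPT}+CW)/T<\alpha\,\mathrm{OPT}_D+\varepsilon.$$

Since all weights are integers, the claim follows, also when $\mathrm{OPT}_D=0$. □

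**Corollary 6.3** *On graphs of treewidth at most $k$, Min-Difference with binary data can be approximated within $1+\varepsilon$ in time $m^{O(k^8\lceil\log m/\varepsilon\rceil)}N^{O(k^2)}$. For fixed $k$, it can be approximated within $O(\sqrt{\log m})$ in polynomial time.*

### 6.2 A lower bound on the exponent

By the sparsification lemma of Impagliazzo et al. (2001) and the textbook reduction from 3-SAT, ETH implies the following. There is a constant $\beta>0$ such that Subset Sum with $r$ numbers cannot be solved in time $2^{\beta r}$ times a polynomial in the input length. We split the numbers into groups, as Pătraşcu and Williams (2010) do. We then need a gadget that chooses one number from a long list at unit cost.

**Definition 6.4** Let $0\le c_1\le\dots\le c_\nu<B$ be integers. The *choice gadget* between two variables $z$ and $z'$ has further variables $v_0,\dots,v_\nu$. Its *light* constraints are $v_{j-1}\ge v_j$ for $j=1,\dots,\nu$. Its *heavy* constraints are

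$$z'\ge v_0,\qquad v_\nu\ge z'+B,\qquad v_{j-1}\ge z+c_j,\qquad v_j\le z+B+c_j\qquad(j=1,\dots,\nu).$$

**Lemma 6.5** *Every assignment that satisfies the heavy constraints violates a light one. Given values of $z$ and $z'$ can be extended so that only the $j$th light constraint is violated if and only if $z'-z=c_j$.*

*Proof* The heavy constraints imply $v_\nu\ge v_0+B$, which gives the first claim. If only the $j$th light constraint fails, then

$$z'\ge v_0\ge v_{j-1}\ge z+c_j\qquad\text{and}\qquad z'+B\le v_\nu\le v_j\le z+B+c_j.$$

So $z'-z=c_j$. Conversely, if $z'-z=c_j$, set $v_0=\dots=v_{j-1}=z'$ and $v_j=\dots=v_\nu=z'+B$. The heavy constraints hold because the numbers $c_1,\dots,c_\nu$ are sorted and lie in $[0,B)$. □

**Theorem 6.6** *Assume ETH. For no function $f$ is there a $(1+\varepsilon)$-approximation algorithm with running time $f(\varepsilon)N^{o(1/\varepsilon)}$ for reduced PESP on planar networks of treewidth at most 3.*

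*Proof* Take a Subset Sum instance with $r$ nonnegative numbers and target $C$, and fix an integer $h\ge2$. Split the numbers into $h$ groups of size at most $\lceil r/h\rceil$, and list the subset sums of each group. Place a choice gadget for the $i$th list between variables $z_{i-1}$ and $z_i$. Add two heavy constraints expressing $z_h-z_0=C$. Light constraints get weight 1, and heavy ones get weight $h+1$.

By Lemma 6.5, $\mathrm{OPT}_D=h$ if the Subset Sum instance is solvable, and $\mathrm{OPT}_D\ge h+1$ otherwise.

Up to parallel arcs, a gadget together with the edge $z_{i-1}z_i$ is a wheel with hub $z_{i-1}$. The whole graph is thus a subgraph of a cycle with wheels glued to its edges. It is planar and has treewidth at most 3.

Apply Lemma 6.2 with $\varepsilon=1/(3h)$ and $\alpha=1+\varepsilon$. Since $(1+2\varepsilon)h<h+1$, a $(1+\varepsilon)$-approximate timetable decides the Subset Sum instance. The PESP instance has size $2^{r/h}$ times a polynomial. For a sufficiently large constant $h$, the assumed algorithm would therefore take time $2^{\beta r}$ times a polynomial, contradicting ETH. □

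## 7 Conclusion

On networks of bounded treewidth, a large period time makes exact optimization hard, but it does not prevent near-optimal solutions. Reduced instances admit a quasi-polynomial approximation scheme. General instances admit one once their constrained activities receive a tolerance proportional to their span. The reason is that, at every scale, the time difference of two separator events can either be relaxed by a cheap cut or be recovered from a flow.

These are statements about complexity. For a period time such as $T=60$, the exact $O(nT^k)$ algorithm is far faster than the algorithms of Sect. 5, and we have not tried to optimize the powers of $k$.

The main open question is the gap between the exponent $O(\lceil\log m/\varepsilon\rceil)$ of Corollary 5.5 and the lower bound of Theorem 6.6. The logarithm arises because Lemma 5.3 pays for cuts on every level of the decomposition. Removing it would give a polynomial-time approximation scheme. It is also open whether some constant ratio can be achieved in time $f(k)N^{O(1)}$.
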